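\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\W}{\widetilde W}
\newcommand{\be}{{\bf e}}
\newcommand{\bx}{{\bf x}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{Zero forcing, linear and quantum controllability for many particles on a Heisenberg network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single quantum particle on a connected graph, driven by the Laplacian and by potentials on a set $S$ of vertices, is controllable exactly when an associated linear system satisfies Kalman's rank condition. We ask what the same controls achieve when many particles are present. The setting is a connected network of $n\ge3$ spins with isotropic Heisenberg couplings of one sign. For $k<n/2$, we prove that the sectors with $1,\dots,k$ particles are all controllable if and only if each of them satisfies a Kalman condition. At $k=n/2$ there is exactly one further obstruction. It follows that a zero forcing set controls every sector, except the middle sector of an equally weighted star. We also determine all sets that control every sector of the uniform chain, and show that for generic couplings any single vertex controls every sector. In general no fixed number of sectors is decisive: controllability in every sector is coNP-hard to decide, even for unweighted graphs that pass the one-particle test.
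\end{abstract}

\section{Introduction}\label{sintro}

Kalman's rank condition, the Lie algebra rank condition and zero forcing are known to be closely linked for one quantum particle on a graph. This paper is about the links that remain when the graph carries several interacting particles. We first recall the one-particle theory and the spin model behind it, and then describe our results.

\subsection{Background}

The linear system $\dot\bx=A\bx+\sum_j u_j{\bf b}_j$ in dimension $d$ is controllable if and only if the {\em walk matrix}, whose columns are the vectors $A^m{\bf b}_j$ with $0\le m<d$, has rank $d$. A quantum system that can switch among the Hamiltonians $H_0,\dots,H_s$ can realize every unitary matrix if and only if $iH_0,\dots,iH_s$ generate the Lie algebra $u(d)$; see \cite{DA}.

Let $S$ be a set of vertices of a graph $G$. Color $S$ black and the other vertices white. Whenever a black vertex has exactly one white neighbor, it {\em forces} that neighbor to become black. If all vertices eventually become black, $S$ is a {\em zero forcing set}.

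Building on work of Godsil and Severini \cite{GS}, Burgarth, D'Alessandro, Hogben, Severini and Young \cite{BDHSY} considered a real symmetric matrix $A$ with connected graph and off-diagonal entries of one sign. They proved that the quantum system with Hamiltonians $A$ and $\be_j\be_j^{\mathsf T}$, $j\in S$, is controllable if and only if the linear system with inputs $\be_j$, $j\in S$, is. They also proved that both are controllable when $S$ is a zero forcing set.

When $A$ is a weighted Laplacian, this quantum system is a small part of a larger one. Place a spin $\frac12$ at each of the $n$ vertices, couple adjacent spins by the Heisenberg interaction, and apply a variable field in the $z$ direction to each spin in $S$. The number $k$ of flipped spins, or {\em particles}, is conserved. The state space splits into {\em sectors} of dimension $\binom nk$, and the system of \cite{BDHSY} is the sector $k=1$.

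That sector is also the subject of \cite{WPS}. The effect of further particles on inaccessible states is discussed in \cite{PKS}. For control of all sectors, the closest result we know is due to Wang, Burgarth and Schirmer \cite{WBS}: an XXZ chain with a field on an end spin is controllable in every sector. General graphs have been treated with stronger controls. Arbitrary operations on the spins of a zero forcing set control the whole network \cite{BBBG}, and the operations obtainable from all two-spin gates that conserve particle number are determined in \cite{Marvian}. For an arbitrary quantum system there is a criterion in terms of the symmetries of its tensor square \cite{ZS}.

\subsection{Contribution of the paper and physical motivation}

We ask whether the equivalence of linear and quantum controllability extends to $k>1$, with no additional controls. In the $k$th sector the drift is the Laplacian of a graph whose vertices are the $k$-subsets of $V(G)$, the symmetric power of $G$ \cite{AGRR}. The natural linear system has one input at each subset that meets $S$. The theorem of \cite{BDHSY}, applied to this graph, would need a separate quantum control for each of these subsets. We have only $|S|$ controls, each of rank $\binom{n-1}{k-1}$, and the rank one calculations of \cite{GS,BDHSY} are not available. In fact the equivalence is false for the XX interaction, which corresponds to the adjacency matrix. An XX chain controlled at one end passes all the linear tests, but it is a system of free fermions and its Lie algebra has dimension only $n^2$ \cite{BMM}.

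For the Heisenberg interaction the equivalence is true. The following results hold for connected networks with $n\ge 3$, isotropic couplings of one sign, and no static fields.

\begin{enumerate}
\item For $k<n/2$, the sectors $1,\dots,k$ are all controllable if and only if their walk matrices all have full rank. They can then be controlled independently (Theorem~\ref{main}). For $k=n/2$ one must exclude, in addition, a symmetry that reverses the spectrum (Corollary~\ref{all}).
\item A zero forcing set controls every sector. The only exception is the sector $k=n/2$ of a star with equal weights (Theorem~\ref{zf}).
\item The uniform chain is controllable in every sector if and only if $n$ and the numbers $2v-1$, $v\in S$, have no common factor (Theorem~\ref{path}). On any graph, any one vertex controls every sector for generic weights (Theorem~\ref{generic}).
\item Deciding controllability in every sector is coNP-hard for unweighted graphs, with $S$ part of the input. The first uncontrollable sector can have arbitrarily many particles (Theorem~\ref{hard}).
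\end{enumerate}

The rank conditions have a physical meaning. Together they say that the state without particles is the only eigenstate in which $S$ is certainly empty. This is the condition under which Burgarth and Giovannetti \cite{BG} drain a network by repeatedly resetting the spins of $S$. For odd $n$, our result says that the same condition characterizes coherent control of every sector by $z$ fields on $S$. Control of this kind has recently been proposed for preparing Dicke states \cite{SCM}.

Section~\ref{sprelim} fixes notation and quotes the classification theorem that we need. The equivalence is proved in Section~\ref{scont}. Section~\ref{szf} treats zero forcing sets, chains and generic weights, Section~\ref{shard} proves the hardness result, and Section~\ref{send} concludes.

\section{Terminology and preliminary results}\label{sprelim}

Throughout, $G$ is a connected graph on $V=\{1,\dots,n\}$, $n\ge3$, and $S\subseteq V$ is nonempty. The weights $a_{ij}=a_{ji}$ are positive on edges and zero otherwise. Changing the sign of all weights does not affect the Lie algebras below.

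Let $\F\cong(\C^2)^{\otimes n}$ have orthonormal basis $\be_T$, $T\subseteq V$, and let $\F_k$ be spanned by the $\be_T$ with $|T|=k$. We write $T+j$ for $T\cup\{j\}$. Let $P_{ij}$ be the operator induced by the transposition of $i$ and $j$. Define $\sigma_j\be_T=\be_{T\setminus\{j\}}$ for $j\in T$, and $\sigma_j\be_T=0$ otherwise. Put
\[
H=\sum_{i<j}a_{ij}(I-P_{ij}),\qquad N_j=\sigma_j^*\sigma_j,\qquad Z_j=I-2N_j .
\]
The restriction of $H$ to $\F_k$ is denoted $L_k$; thus $L_1$ is the weighted Laplacian of $G$. Each term of $H$ is positive semidefinite, and the transpositions along edges generate the symmetric group. Hence the kernel of $L_k$ is spanned by the all ones vector.

For $B\subseteq V$, let $\sigma_B$, $N_B$ and $Z_B$ be the sums of the corresponding operators over $B$. The following identities are checked on one or two spins:
\begin{gather}
[\sigma_j,\sigma_j^*]=Z_j,\qquad [Z_j,\sigma_j]=2\sigma_j, \label{sl2}\\
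\sum_{j\in B}(I-P_{ij})=\tfrac12\bigl(|B|I-Z_iZ_B\bigr)-\sigma_i^*\sigma_B-\sigma_B^*\sigma_i\qquad(i\notin B),\label{join}\\
[H,\sigma_j]=\sum_{i\ne j}a_{ij}(Z_j\sigma_i-Z_i\sigma_j).\label{comm}
\end{gather}
A vector $\psi$ is a {\em singlet on $B$} if $\sigma_B\psi=Z_B\psi=0$. By (\ref{sl2}) it then satisfies $\sigma_B^*\psi=0$, so the operator (\ref{join}) multiplies it by $|B|/2$. The singlets of two spins $i,j$ are the multiples of $\be_{\{i\}}-\be_{\{j\}}$. The singlets of four spins form a space of dimension two.

\begin{defn}
Let $1\le k\le n-1$. The network is {\em $k$-controllable} if the restrictions of $iH$ and $iN_j$, $j\in S$, to $\F_k$ generate $u(\F_k)$. It is {\em controllable in every sector} if this holds for all such $k$. The {\em $k$th walk matrix} $\W_k$ is the walk matrix of $L_k$ and the vectors $\be_T$ with $|T|=k$ and $T\cap S\neq\emptyset$.
\end{defn}

A {\em dark state} is an eigenvector $\psi$ of $H$ that lies in some $\F_k$ with $k\ge1$ and has $\sigma_j\psi=0$ for all $j\in S$. The orthogonal complement of the range of $\W_k$ is the largest $L_k$-invariant subspace on which these $\sigma_j$ vanish. So $\rank\W_k=\binom nk$ if and only if $\F_k$ contains no dark state.

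For an operator $X$ on $\F_k$, let $X^\circ$ be its traceless part. Let $\LL_k$ be the complex Lie algebra generated on $\F_k$ by $L_k^\circ$ and $N_j^\circ$, $j\in S$. It is closed under adjoints. Since $su(\F_k)$ equals its derived algebra and $\tr N_j\ne0$, the network is $k$-controllable if and only if $\LL_k=sl(\F_k)$.

Each control has just two eigenvalues. The Lie algebras in which this can happen were classified for the purposes of Hodge theory; see \cite[\S1.3]{Deligne}, \cite[\S3]{Serre}, and the table in \cite[\S4]{Pink}.

\begin{prop}\label{class}
Let $\LL\subseteq sl(d,\C)$ be a simple Lie algebra acting irreducibly on $\C^d$. Suppose that $h\in\LL$ is diagonalizable with exactly two eigenvalues, of multiplicities $d_0$ and $d_1$. Then one of the following holds.
\begin{enumerate}
\item[(a)] $\LL=sl(d,\C)$.
\item[(b)] $\LL$ is $sl(m,\C)$ acting on $\Lambda^r\C^m$, with $2\le r\le m-2$. As an element of $sl(m,\C)$, $h$ has two eigenvalues, one of them simple, and $\{d_0,d_1\}=\{\binom{m-1}{r-1},\binom{m-1}{r}\}$.
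\item[(c)] $\LL$ is the orthogonal or symplectic algebra of a nondegenerate form on $\C^d$, and $d_0=d_1$.
\item[(d)] $\LL$ is an orthogonal algebra in a spin or half-spin representation, $d$ is a power of $2$, and $d_0=d_1$.
\end{enumerate}
\end{prop}

The next lemma allows us to apply this to $\LL_k$.

\begin{lem}\label{simple}
If $\LL_k$ acts irreducibly on $\F_k$, then it is simple.
\end{lem}

\begin{proof}
An irreducible Lie algebra of traceless matrices is semisimple \cite[\S19.1]{Humph}, and $\F_k$ is a tensor product of representations of its simple ideals. A diagonalizable element with nonzero components in two of these ideals has at least three eigenvalues. So each $N_j^\circ$, $j\in S$, lies in one simple ideal. Elements of different simple ideals are orthogonal for the trace form, whereas for $i\ne j$
\[
\tr(N_i^\circ N_j^\circ)=\binom nk\left(\frac{k(k-1)}{n(n-1)}-\frac{k^2}{n^2}\right)\ne0 .
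\]
Hence all the controls lie in the same ideal. The quotient by this ideal is semisimple and is generated by the image of $L_k^\circ$ alone, so it is zero.
\end{proof}

\section{Controllability and walk matrices}\label{scont}

We first show that the rank conditions give irreducibility. The relation between sectors used here is the self-duality of the symmetric exclusion process \cite[Ch.~VIII]{Liggett}.

\begin{lem}\label{irred}
If $\rank\W_i=\binom ni$ for $i=1,\dots,k$, then $\LL_k$ acts irreducibly on $\F_k$.
\end{lem}

\begin{proof}
For $0\le i\le k$ define $\Delta_i:\F_i\to\F_k$ by
\[
\Delta_i\be_T=\sum_{U\supseteq T,\ |U|=k}\be_U .
\]
This map commutes with permutations of $V$, so $L_k\Delta_i=\Delta_iL_i$. Moreover
\begin{equation}\label{raise}
N_j\Delta_{i-1}\be_{T\setminus\{j\}}=\Delta_i\be_T\qquad(j\in T).
\end{equation}
Let $M$ be an invariant subspace. Then $M^\perp$ is invariant too. The kernel of $L_k$ is the line $\Delta_0\F_0$, so it lies in $M$ or in $M^\perp$; we may assume it lies in $M$.

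Suppose $\Delta_{i-1}\F_{i-1}\subseteq M$. By (\ref{raise}), $M$ contains $\Delta_i\be_T$ whenever $T$ meets $S$. It therefore contains $L_k^m\Delta_i\be_T=\Delta_iL_i^m\be_T$ for these $T$ and all $m$. The rank condition gives $\Delta_i\F_i\subseteq M$. Since $\Delta_k$ is the identity, $M=\F_k$.
\end{proof}

Case (b) of Proposition~\ref{class} would mean that the sector is a system of free fermions in some unknown basis. We rule this out by a test that does not depend on the basis.

\begin{lem}\label{nofermion}
Let $2\le k<n/2$ and $v\in S$. Then $\LL_k$ and $h=N_v^\circ$ are not as in Proposition~\ref{class}(b).
\end{lem}

\begin{proof}
Suppose that they are, and let $X\in\LL_k$ satisfy $[N_v,X]=X$. The corresponding matrix $x\in sl(m,\C)$ has rank at most one and square zero. Thus $[x,[x,y]]=-2xyx\in\C x$ for every $y$. On $\F_k$ we also have $X^2=0$, because $N_v$ has only the eigenvalues $0$ and $1$. Therefore
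\begin{equation}\label{extremal}
XYX\in\C X\qquad\text{for all }Y\in\LL_k .
\end{equation}

Put $b_j=a_{vj}$. By (\ref{join}), $H=K-E-E^*$, where
\[
E=\sigma_v^*\sum_{j\ne v} b_j\sigma_j,\qquad K=H_{G-v}+\tfrac12\sum_{j\ne v}b_j(I-Z_vZ_j),
\]
and $H_{G-v}$ is the part of $H$ that does not involve $v$. The three summands have eigenvalues $0,1,-1$ under $\ad N_v$. So on $\F_k$ the operators $E$, $K^\circ$ and $E':=[K,E]$ belong to $\LL_k$. Moving a particle from $j$ to $v$ increases the second term of $K$ by $\sum_{i\ne j,v}b_iZ_i$. Together with (\ref{comm}) for $G-v$, this gives
\[
E'=\sigma_v^*\sum_{j\ne v}\ \sum_{i\ne j,v}c_{ji}Z_i\sigma_j,\qquad c_{ji}=a_{ij}(b_i-b_j)+b_ib_j .
\]
For real $t$, property (\ref{extremal}) applies to $X_t=tE+E'$. The only entries of $X_t$ that can be nonzero lead from $\be_{U+j}$ to $\be_{U+v}$, where $|U|=k-1$ and $j,v\notin U$. They equal
\[
f_j(U)=tb_j+\sum_{i\ne j,v}c_{ji}z_i(U),
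\]
where $z_i(U)=-1$ for $i\in U$ and $z_i(U)=1$ otherwise.

Take distinct vertices $p,q,r\ne v$ and a set $R$ of size $k-2$ that avoids $v,p,q,r$. Define
\[
\alpha=tb_p+\sum_{i\ne v,p,q,r}c_{pi}z_i(R),\qquad \alpha'=c_{pq}-c_{pr},
\]
so that $f_p(R+r)=\alpha+\alpha'$ and $f_p(R+q)=\alpha-\alpha'$. Define $\beta,\beta'$ and $\gamma,\gamma'$ in the same way from the cyclic shifts $(q,r,p)$ and $(r,p,q)$.

The entry of $X_t$ from $\be_{R+p+q}$ to $\be_{R+r+v}$ is zero. By (\ref{extremal}), so is the same entry of $X_tX_t^*X_t$. It has two terms, according to whether $q$ or $p$ is vacated first:
\[
(\beta+\beta')(\gamma-\gamma')(\alpha+\alpha')+(\alpha-\alpha')(\gamma+\gamma')(\beta-\beta')=0 .
\]
That is, $\alpha\beta\gamma+\alpha'\beta'\gamma=\alpha\beta'\gamma'+\alpha'\beta\gamma'$. Adding this equation and its cyclic shifts in pairs, we obtain
\begin{equation}\label{hex}
\alpha\beta\gamma=\alpha\beta'\gamma'=\alpha'\beta\gamma'=\alpha'\beta'\gamma\qquad\text{for all }t .
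\end{equation}
The primed quantities do not depend on $t$, while $\alpha,\beta,\gamma$ have slopes $b_p,b_q,b_r$. We draw three conclusions.

First, $v$ has at most two neighbors. If $p,q,r$ were all neighbors of $v$, the first member of (\ref{hex}) would be cubic in $t$ and the others would not.

Second, if $p$ is a neighbor of $v$, then every vertex $r$ at distance two from $v$ is adjacent to $p$. This is clear if $p$ is the only neighbor. Otherwise let $q$ be the other one. The last member of (\ref{hex}) is constant, so $\beta'\gamma'=\alpha'\gamma'=0$. But
\[
\alpha'-\beta'=2b_pb_q+a_{pr}b_p+a_{qr}b_q>0 .
\]
Hence $\gamma'=a_{pr}b_p-a_{qr}b_q=0$, and $r$ is adjacent to both $p$ and $q$.

Third, at most one vertex is at distance two from $v$. If $q,r$ were two such vertices and $p$ a neighbor of $v$, then (\ref{hex}) would again give $\beta'\gamma'=0$. However, $\beta'\gamma'=-a_{pq}a_{pr}b_p^2\ne0$.

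Since $G$ is connected and $n\ge5$, there are thus a vertex $r$ at distance two and a vertex $w$ at distance three from $v$. By (\ref{extremal}), $E(E')^*E=\mu E$ for some $\mu$. Let $p$ be a neighbor of $v$, and let $U$ be a set of size $k-1$ that avoids $v$ and its neighbors. Then $E\be_{U+p}=b_p\be_{U+v}$, and so, with $t=0$,
\[
\mu=\langle\be_{U+v},E(E')^*\be_{U+v}\rangle=\sum_{j:\,b_j>0}b_jf_j(U).
\]
As $k-2\le n-5$, there is a set $R$ of size $k-2$ that avoids $v$, its neighbors, $r$ and $w$. The right side for $U=R+r$ exceeds the right side for $U=R+w$ by $2\sum_jb_j^2a_{jr}>0$. This is a contradiction.
\end{proof}

For even $n$, a {\em chiral symmetry} is an invertible operator $\Gamma$ on $\F_{n/2}$ that commutes with $N_j$ for all $j\in S$ and anticommutes with $L_{n/2}^\circ$. If one exists, the spectrum of $L_{n/2}$ is symmetric about its mean. That mean is the average weight of a bisection of $G$, namely
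\begin{equation}\label{mean}
\frac{n}{2(n-1)}\sum_{i<j}a_{ij}.
\end{equation}

\begin{thm}\label{sector}
For $1\le k<n/2$, the network is $k$-controllable if and only if $\LL_k$ acts irreducibly. For $k=n/2$, it is $k$-controllable if and only if $\LL_k$ acts irreducibly and there is no chiral symmetry.
\end{thm}

\begin{proof}
Irreducibility is necessary, so assume it. By Lemma~\ref{simple}, Proposition~\ref{class} applies to $h=N_v^\circ$ for $v\in S$. The multiplicities are $\binom{n-1}{k-1}$ and $\binom{n-1}{k}$.

If $k<n/2$, the multiplicities differ, which excludes (c) and (d). Case (b) is excluded by Lemma~\ref{nofermion} for $k\ge2$. For $k=1$ it is excluded because one multiplicity equals $1$. So (a) holds.

Let $k=n/2$. The operator $\Phi:\be_T\mapsto\be_{V\setminus T}$ commutes with $L_k$ and anticommutes with each $N_j^\circ=-Z_j/2$. The generators of $\LL_k$ are symmetric matrices. Hence an invertible $\Gamma$ is a chiral symmetry if and only if $J=\Gamma\Phi$ satisfies $X^{\mathsf T}J+JX=0$ for all $X\in\LL_k$. In other words, a chiral symmetry exists exactly when $\LL_k$ preserves a nondegenerate bilinear form.

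There is no such form in case (a), since $\dim\F_k>2$. There is one in case (c). There is also one in case (b), where equal multiplicities force $m=2r$ and the wedge product is invariant. Case (d) does not occur, because $\binom{2k}{k}$ has an odd prime factor for $k\ge2$ by Bertrand's postulate.
\end{proof}

We can now prove the main result. For $k=1$ it is the theorem of \cite{BDHSY} for weighted Laplacians.

\begin{thm}\label{main}
Let $G$ be connected with positive weights, and let $1\le k<n/2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\rank\W_i=\binom ni$ for $i=1,\dots,k$.
\item[(ii)] The network is $i$-controllable for $i=1,\dots,k$.
\item[(iii)] The Lie algebra of the system on $\F_1\oplus\dots\oplus\F_k$ contains $su(\F_1)\oplus\dots\oplus su(\F_k)$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemma~\ref{irred} and Theorem~\ref{sector} show that (i) implies (ii). A dark state spans an invariant line, so (ii) implies (i). Clearly (iii) implies (ii).

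Assume (ii). The derived algebra of the Lie algebra in (iii) is a semisimple subalgebra of $\bigoplus_i su(\F_i)$ that maps onto each summand. The summands are simple and have different dimensions. So they are isomorphic to distinct simple ideals of the derived algebra, and (iii) follows by comparing dimensions.
\end{proof}

\begin{cor}\label{all}
A connected network with positive weights is controllable in every sector if and only if it has no dark state and, when $n$ is even, no chiral symmetry.
\end{cor}

\begin{proof}
Complementation of subsets preserves $H$ and replaces $N_j$ by $I-N_j$. So $k$-controllability and $(n-k)$-controllability are equivalent. Sufficiency now follows from Lemma~\ref{irred} and Theorem~\ref{sector}. Necessity follows from the same theorem and the fact that a dark state spans an invariant line.
\end{proof}

The rank condition for one particle does not imply the others.

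\begin{ex}\label{five}
Let $n=5$ and $S=\{1\}$. Take $a_{12}=a_{13}=a_{25}=a_{34}=1$ and $a_{24}=2$, with no other edges. Suppose $L_1\bx=\lambda\bx$ and $x_1=0$. Rows $1$, $3$ and $4$ give
\[
x_2=-x_3,\qquad x_4=(2-\lambda)x_3,\qquad(\lambda^2-5\lambda+7)x_3=0 .
\]
The quadratic has no real root, so $x_2=x_3=x_4=0$, and row $2$ gives $x_5=0$. The network is therefore $1$-controllable.

On the other hand, $H$ is the sum of the operators (\ref{join}) for $(i,B)=(1,\{2,3\})$, $(4,\{2,3\})$ and $(2,\{4,5\})$. The product of the singlets on $\{2,3\}$ and $\{4,5\}$ is thus a dark state, and the network is not $2$-controllable. Eigenstates of this kind are familiar from the models of Majumdar and Ghosh \cite{MG} and of Shastry and Sutherland \cite{SS}.
\end{ex}

\section{Zero forcing and controllability}\label{szf}

Unlike the one-particle rank condition, zero forcing excludes dark states in every sector. That observation, which is the first paragraph of the next proof, is due to Burgarth and Giovannetti \cite{BG}.

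\begin{thm}\label{zf}
Let $G$ be connected with positive weights, and let $S$ be a zero forcing set. For $1\le k\le n-1$, the network fails to be $k$-controllable if and only if $k=n/2$ and $G$ is a star with equal weights.
\end{thm}

\begin{proof}
Let $\psi$ be an eigenvector of $H$ with $\sigma_u\psi=0$. Then $[H,\sigma_u]\psi=0$ and $Z_u\psi=\psi$, so (\ref{comm}) gives $\sum_ia_{iu}\sigma_i\psi=0$. The equations $\sigma_j\psi=0$ therefore spread along forces. A dark state would be annihilated by every $\sigma_j$, which is impossible. By Lemma~\ref{irred}, Theorem~\ref{sector} and complementation, it remains to decide when a chiral symmetry exists.

Let $n=2k$, and let $\Gamma$ be a chiral symmetry. Suppose that $\Gamma$ commutes with $N_j$ for all black $j$, and that $u$ forces $w$. The component of $L_k^\circ$ with eigenvalue $1$ under $\ad N_u$, and eigenvalue $0$ under $\ad N_j$ for all other black $j$, is $-a_{uw}\sigma_u^*\sigma_w$. So $\Gamma$ anticommutes with $\sigma_u^*\sigma_w$, and likewise with $\sigma_w^*\sigma_u$. It then commutes with their commutator $N_u-N_w$. By induction $\Gamma$ commutes with every $N_j$, so it is diagonal.

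It follows that $L_k^\circ$ has zero diagonal and a bipartite graph. A triangle in $G$ would give a triangle in that graph, so $G$ has none. The diagonal entry of $L_k$ at $T$ is the weight of the edges leaving $T$. For distinct $p,q,r,s$, choose a set $R$ of size $k-2$ that avoids them. The alternating sum of the diagonal entries at $R+p+r$, $R+p+s$, $R+q+s$ and $R+q+r$ vanishes, which gives
\[
a_{pr}+a_{qs}=a_{ps}+a_{qr}.
\]
Choose a vertex $p$ with two neighbors $q,r$. Then $a_{qr}=0$, and every other vertex $s$ has $a_{ps}=a_{pr}+a_{qs}>0$. So $p$ is adjacent to all other vertices, and $G$ is a star. The same equation now gives $a_{ps}=a_{pr}$, and by symmetry $a_{ps}=a_{pq}$. Thus the weights are equal.

Conversely, every bisection of a star cuts $k$ edges, and every move of a particle changes the occupation of the center $p$. For equal weights, $Z_p$ is therefore a chiral symmetry.
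\end{proof}

Zero forcing is not necessary. For one particle this is shown in \cite{BDHSY} with an interior vertex of a path, and the arithmetic condition below is known in that case \cite{WPS,PN}. We show that it governs all sectors. The case of an end vertex is contained in \cite{WBS}.

\begin{thm}\label{path}
Let $G$ be the path $1,2,\dots,n$ with unit weights. The network is controllable in every sector if and only if the greatest common divisor $g$ of $n$ and the numbers $2v-1$, $v\in S$, equals $1$.
\end{thm}

\begin{proof}
The eigenvalues of $L_1$ are simple, and its eigenvectors have entries $\cos\frac{\pi m(2j-1)}{2n}$, where $0\le m<n$. If $g>1$, the eigenvector with $m=n/g$ vanishes on $S$. If an eigenvector vanishes on $S$, then $m\ne0$ and $n$ divides $mg$, so $g>1$. Thus $\F_1$ contains a dark state exactly when $g>1$.

There is no chiral symmetry. Indeed, for $n=2k$ the mean (\ref{mean}) is $n/2$ and the least eigenvalue is $0$. The product of the singlets on $\{1,2\},\{3,4\},\dots$ has Rayleigh quotient $2k+(k-1)/2>n$, so the spectrum is not symmetric.

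By Corollary~\ref{all}, it remains to derive a dark state in $\F_1$ from an arbitrary dark state $\psi$. Let $\lambda$ be its eigenvalue, and put $\psi_j=\sigma_j\psi$. By (\ref{comm}),
\begin{equation}\label{wave}
(H-\lambda)\psi_j=\sum_{i\text{ adjacent to }j}\bigl(\psi_i-\psi_j-2(\sigma_j^*-\sigma_i^*)\sigma_i\sigma_j\psi\bigr).
\end{equation}
We claim that $\sigma_i\sigma_j\psi=0$ for every edge $ij$. Granting this, choose an eigenvector $\phi$ of $H$, with eigenvalue $\mu$, such that the numbers $x_j=\langle\phi,\psi_j\rangle$ are not all zero. Then (\ref{wave}) gives $L_1\bx=(\lambda-\mu)\bx$, and $\bx$ vanishes on $S$, as required.

To prove the claim, fix $v\in S$. An end vertex is a zero forcing set and allows no dark state, so after a reflection we may assume $2\le v\le(n+1)/2$. Extend the notation by $\sigma_{1-j}=\sigma_j$ and $\psi_{1-j}=\psi_j$. We prove the following for $d=1,\dots,n-v$: the claim holds for all edges with both ends within distance $d$ of $v$, and $\psi_{v+i}=-\psi_{v-i}$ for $0\le i\le d$.

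For $d=1$ this follows from $\psi_v=0$ and from (\ref{wave}) at $v$. Assume it for some $d<n-v$, and put
\[
r=v+d,\qquad l=v-d,\qquad \chi=\sigma_r\sigma_{r+1}\psi,\qquad\chi'=\sigma_l\sigma_{l-1}\psi .
\]
If $l\le1$, then $\chi'=0$, either because $\sigma_1^2=0$ or by the induction hypothesis. In that case (\ref{wave}), at the vertex $\max(l,1-l)$, reads $(H-\lambda)\psi_l=\psi_{l-1}+\psi_{l+1}-2\psi_l$. In all cases, adding the equations at $r$ and $l$ gives
\begin{equation}\label{mirror}
\psi_{r+1}+\psi_{l-1}=2(\sigma_r^*-\sigma_{r+1}^*)\chi+2(\sigma_l^*-\sigma_{l-1}^*)\chi'.
\end{equation}
Since $\psi_l=-\psi_r$, we have $\chi'=-\sigma_r\psi_{l-1}$, and so $\sigma_r\chi'=0$. Applying $\sigma_r$ to (\ref{mirror}) yields $\chi-\chi'=2\chi$, that is, $\chi'=-\chi$.

If $l\le1$, this shows $\chi=0$. If $l\ge2$, it shows that $\chi$ is annihilated by $\sigma_{l-1},\sigma_l,\sigma_r$ and $\sigma_{r+1}$. Applying $\sigma_{r+1}$ to (\ref{mirror}) then gives $\sigma_{r+1}\sigma_{l-1}\psi=-2\chi$, while applying $\sigma_{l-1}$ gives $\sigma_{r+1}\sigma_{l-1}\psi=2\chi$. So again $\chi=\chi'=0$. Now (\ref{mirror}) gives $\psi_{r+1}=-\psi_{l-1}$, which completes the induction. For $d=n-v$ all edges are covered.
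\end{proof}

\begin{ex}
The lower sectors cannot be omitted from Theorem~\ref{main}(i). Take the path on five vertices with $S=\{3\}$. By the preceding proof, a dark state has $\psi_4=-\psi_2$, $\psi_5=-\psi_1$ and $\sigma_1\sigma_2\psi=0$. Hence $\sigma_i\sigma_j\psi=0$ for all $i,j$, and $\W_2$ has full rank. But the reflection of the path commutes with $H$ and $N_3$, so the network is not $2$-controllable.
\end{ex}

For generic weights, no condition on $S$ is needed.

\begin{thm}\label{generic}
Let $G$ be connected, and let $S=\{v\}$ for any vertex $v$. For all positive weights outside a proper algebraic set, the network is controllable in every sector.
\end{thm}

\begin{proof}
For even $n$, a chiral symmetry forces $\tr(L_{n/2}^\circ)^3=0$. This polynomial in the weights is not identically zero. If one edge has weight $1$ and the others weight $0$, the eigenvalues are $0$ and $2$, and by (\ref{mean}) their multiplicities differ.

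The existence of a dark state is also an algebraic condition, expressed by minors of the walk matrices. It therefore suffices to find positive weights without dark states on a spanning tree rooted at $v$. We use induction on the tree, starting from a single vertex, which has no dark state.

For each child $j$ of $v$, let $G_j$ be the subtree rooted at $j$. Weight it so that it has no dark state for the set $\{j\}$. Let $H_j$ be its Hamiltonian, and put $K_j=H_j+N_j$. Choose numbers $t_j>0$ such that the sums $\sum_jt_j\mu_j$ are distinct for distinct choices of eigenvalues $\mu_j$ of the commuting operators $K_j$. Multiply the weights of $G_j$ by $t_j$, and give the edge $vj$ weight $t_j$.

By (\ref{join}), a dark state $\psi$ is an eigenvector of $\sum_jt_jK_j$ with $\sum_jt_j\sigma_j\psi=0$. The choice of the $t_j$ gives $K_j\psi=\mu_j\psi$ for every $j$. Applying $K_j-\mu_j$ to $\sum_it_i\sigma_i\psi=0$, we get $K_j\sigma_j\psi=\mu_j\sigma_j\psi$. Let $\phi=\sigma_j\psi$ if this is nonzero, and $\phi=\psi$ otherwise. Then $\sigma_j\phi=0$ and $H_j\phi=\mu_j\phi$. By induction $\phi$ has no particles in $G_j$, so $\mu_j=0$.

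Thus $H_j\psi=N_j\psi=0$, and by induction again $\psi$ has no particles in $G_j$. As this holds for every $j$, the vector $\psi$ lies in $\F_0$, a contradiction. Corollary~\ref{all} completes the proof.
\end{proof}

\section{The complexity of controllability}\label{shard}

Zero forcing and the rank of $\W_1$ can be tested in polynomial time, but the matrices $\W_k$ are exponentially large. Unless $\mathrm{P}=\mathrm{NP}$, they cannot be replaced by any efficient test. The proof turns the singlets of Example~\ref{five} into Boolean variables.

\begin{thm}\label{hard}
Given a nonempty 3-CNF formula with three distinct variables in each clause, one can construct in polynomial time a connected unweighted graph $G$ of odd order $n$ and a set $S$ such that, with $k_0=(n-|S|)/2$:
\begin{enumerate}
\item[(i)] the network is $k$-controllable for $1\le k<k_0$;
\item[(ii)] if the formula is satisfiable, the network is not $k_0$-controllable;
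\item[(iii)] otherwise the network is controllable in every sector.
\end{enumerate}
Here $k_0$ exceeds the number of variables. In particular, deciding controllability in every sector is coNP-hard, even for $1$-controllable unweighted networks.
\end{thm}

\begin{proof}
{\em Construction.} The vertices outside $S$ are partitioned into {\em blocks}, with no edges inside a block. The blocks are grouped into four classes $U_1,\dots,U_4$.

The class $U_1$ has a block $\{0,1\}^2$ for each variable and a block $\{0,1\}^3$ for each clause. The $i$th {\em face} of such a block consists of the points whose $i$th coordinate is $0$. Label the two faces of a variable block by the two literals of that variable, and the three faces of a clause block by the literals of that clause. Join every vertex of each clause face to both vertices of the variable face with the same label.

The class $U_2$ has a block $D_j=\{d_j,d_j'\}$ for each $j\in U_1$. The classes $U_3=\{p,p'\}$ and $U_4=\{q,q'\}$ are single blocks. Join
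\[
j\text{ to all of }D_j,\qquad d_j\text{ to all of }U_3,\qquad p\text{ to all of }U_4,\qquad q\text{ to all of }U_1\cup U_2 .
\]
The graph so far is simple and connected. Let $U$ be its vertex set, $m$ its number of edges, and $H_U$ its Hamiltonian. Put $M=2m+|U|+1$.

For each block $B\subseteq U_c$, add $M^{c-1}$ new vertices, each joined to all of $B$. If necessary, attach a pendant vertex to one of them to make $n$ odd. Let $S$ consist of all the vertices outside $U$. Then $k_0=|U|/2<n/2$. By Theorem~\ref{main} and Corollary~\ref{all}, it suffices to show that all dark states lie in $\F_{k_0}$, and that one exists exactly when the formula is satisfiable.

\smallskip
{\em A satisfying assignment gives a dark state.} Pair the points of each variable block along the coordinate of its false literal. Pair the points of each clause block along the coordinate of one true literal. The remaining blocks are pairs already. Let $\psi$ be the product of the singlets on all these pairs, with $S$ empty.

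Every block is a union of pairs, and so is at least one of any two joined faces. Apart from the pendant edge, whose term annihilates $\psi$, the operator $H$ is therefore a sum of operators (\ref{join}) for sets $B$ on which $\psi$ is a singlet. So $\psi$ is a dark state.

\smallskip
{\em A dark state is a singlet on every block.} Let $\psi$ be a dark state. By (\ref{join}), $\sigma_B\psi=0$ for every block $B$, and $\psi$ is an eigenvector, with eigenvalue $\lambda$ say, of
\[
H'=H_U+\sum_{c=1}^4M^{c-1}N_{U_c}.
\]
Let $\Pi$ be the orthogonal projection onto the common kernel of the operators $\sigma_B$. It commutes with each $N_{U_c}$. The edges between different classes are grouped into joins of a vertex to a whole block. For such a join, the last two terms of (\ref{join}) vanish when multiplied by $\Pi$ on both sides. Hence $\Pi H_U\Pi$ commutes with each $N_{U_c}$.

The spectrum of $\Pi H_U\Pi$ lies in $[0,2m]$. So if $\psi$ has a nonzero component with $n_c$ particles in $U_c$, $c=1,\dots,4$, then
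\[
\lfloor\lambda/M\rfloor=n_2+Mn_3+M^2n_4 .
\]
This equation and the total number of particles determine $n_1,\dots,n_4$. Thus $\psi$ has a definite number $n_c$ of particles in each class.

For every block $B$ we have $[H',\sigma_B]\psi=0$. Since $[N_{U_c},\sigma_B]$ is a multiple of $\sigma_B$, it follows from (\ref{comm}) that
\begin{equation}\label{current}
\sum_{j\in B}\ \sum_{i\in U\setminus B}a_{ij}(Z_j\sigma_i-Z_i\sigma_j)\,\psi=0 .
\end{equation}
Terms that remove a particle from different classes are orthogonal, so (\ref{current}) splits into one equation for each class. Use the classes $U_1$ and $U_2$ for $B=D_j$, the class $U_3$ for $B=U_4$, and the class $U_4$ for each block $B\subseteq U_1\cup U_2$. We obtain, respectively,
\begin{equation}\label{cycle}
Z_{D_j}\sigma_j\psi=0,\qquad Z_{U_3}\sigma_{d_j}\psi=0,\qquad Z_{U_4}\sigma_p\psi=0,\qquad Z_B\sigma_q\psi=0 .
\end{equation}

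A block $\{w,w'\}$ has $\sigma_w\psi=-\sigma_{w'}\psi$. It therefore holds at most one particle, and it is empty exactly when $\sigma_w\psi=0$. If $n_3=0$, the second, first and fourth equations in (\ref{cycle}) give in turn $n_2=0$, $n_1=0$ and $n_4=0$. This is impossible, so $n_3=1$. The third equation then gives $n_4=1$. Hence $\psi$ is a singlet on $U_3$ and on $U_4$. The operator $\sigma_q$ is injective on singlets on $U_4$, so the fourth equation gives $Z_B\psi=0$ for all other blocks. Thus $\psi$ is a singlet on every block, and in particular $\psi\in\F_{k_0}$.

\smallskip
{\em A dark state gives a satisfying assignment.} Let a clause block $B$ and a variable block $B'$ be joined along the faces $F$ and $F'$. Both $\sigma_{B'}$ and the operator in (\ref{current}) annihilate $\psi$, and hence so does their commutator. By (\ref{sl2}), this says
\begin{equation}\label{clause}
\sigma_F\sigma_{F'}\psi=0 .
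\end{equation}

For a literal $\ell$, let $\xi_\ell$ be the product of the singlets on the variable face labeled $\ell$ and on its complement in the block. If $F'$ is that face, then $\sigma_{F'}\xi_\ell=0$ and $\sigma_{F'}\xi_{\bar\ell}\ne0$. The vectors $\xi_\ell$ and $\xi_{\bar\ell}$ form a basis of the singlets of the block. So we can write
\[
\psi=\sum_\tau\xi_\tau\otimes\psi_\tau,
\]
where $\tau$ runs over the assignments and $\xi_\tau$ is the product of the $\xi_\ell$ for the true literals. Each $\psi_\tau$ is a singlet on every clause block. By (\ref{clause}) and linear independence, $\sigma_F\psi_\tau=0$ for each clause face $F$ whose label is false under $\tau$.

Suppose that $\tau$ violates a clause with block $B$ and faces $F_1,F_2,F_3$. Let $o$ be the common point of these faces. The operators annihilating $\psi_\tau$ form a Lie algebra that contains $\sigma_B^*$ and each $\sigma_{F_i}$. It therefore contains
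\[
[\sigma_{F_i},\sigma_B^*]=Z_{F_i},\qquad [Z_{F_1},[Z_{F_2},\sigma_{F_3}]]=4\sigma_o,\qquad[\sigma_o,\sigma_B^*]=Z_o .
\]
Since $Z_o$ is invertible, $\psi_\tau=0$. As $\psi\ne0$, some assignment satisfies every clause.
\end{proof}

\section{Conclusion}\label{send}

On a connected Heisenberg network with couplings of one sign, linear and quantum controllability remain equivalent below half filling, provided that the sectors up to a given particle number are taken together. The one-particle test decides all sectors of a uniform chain, but on general graphs no fixed number of sectors suffices. Zero forcing certifies all of them at once, apart from the middle sector of an equally weighted star.

We have not listed all networks that admit a chiral symmetry. We also do not know whether the one-particle test excludes all dark states on every tree, or whether the hardness result persists when $S$ is a single vertex.

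\end{document}
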